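\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Piv}{\operatorname{Piv}}

\title[Universality of beam networks at the percolation threshold]{Universality of the elastic response of planar beam networks at the percolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider in-plane deformations of a linear Timoshenko beam network with rigid joints, obtained by keeping each edge of the square lattice with probability $p$. Each beam draws its axial, shear, and bending stiffness independently from a finite list, with a distribution that may depend on its direction. We prove that, near the percolation threshold, these coefficients enter the effective stiffness through a single scalar. For any two such materials, the stiffness tensors of the same periodic network agree up to a deterministic factor. The relative mean error tends to zero as $p\downarrow 1/2$ and the period tends to infinity, in any order. Consequently, the Poisson ratio becomes independent of the material, and the ratio of the stiffnesses along the two axes tends to one. For this model, this establishes the independence of microscopic constants predicted by Bergman and Kantor in 1984. Convergence of the Poisson ratio itself is not proved. The proof shows that almost all elastic energy is stored in small subnetworks of a prescribed kind, each attached by two beams and loaded by an almost pure moment.
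\end{abstract}

\maketitle

\section{Introduction}

Paper, nonwovens, and other fiber-based materials are commonly simulated as networks of beams. Such a model needs the axial, shear, and bending stiffness of every fiber segment, and it returns a few macroscopic quantities, such as tensile stiffnesses and Poisson ratios. Since the fiber data are hard to measure, one would like to know how much of them the macroscopic response retains.

G\"ortz, Hauck, M{\aa}lqvist, Rupp, and Swoboda \cite{GHMRS} analyze Timoshenko beam networks by comparing the elastic energy with a reference energy, with constants that depend on the bounds of the beam coefficients. Following \cite{GHM}, their solver theory assumes that the network is homogeneous and well connected above a length scale $R_0$. Comparisons of this kind determine the effective stiffness only up to the contrast of the coefficients. For a well connected network nothing better holds: in the full square lattice, the stiffnesses along the two axes and the shear modulus can be varied independently. We study the opposite regime, in which the network is diluted until the scale of homogeneity diverges.

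This regime is known as elastic percolation \cite{KW,RG,ZBS}. On the basis of a solvable fractal model, Bergman and Kantor \cite{BK} predicted that the ratio of the bulk and shear moduli at the percolation threshold does not depend on the microscopic elastic constants. Simulations support this prediction \cite{Be}. The closest rigorous result known to us concerns continuous isotropic plates with holes. There, the invariance of Cherkaev, Lurie, and Milton \cite{CLM} removes the dependence on the Poisson ratio of the matrix as the stiffness vanishes \cite{TJ}. That argument uses a change of coefficients which leaves the stress unchanged. A change of beam coefficients redistributes the stress in the loops of the network.

More is known for scalar problems. Restoration of isotropy on deterministic fractals is studied in \cite{BHHW}. \DJ ankovi\'c, Markering, Miller, and Yuan \cite{DMMY} recently proved tightness of the effective resistance in planar critical percolation. On the triangular lattice they identified its scaling limit, using the uniqueness theorem of \cite{MY}. These works rest on the theory of resistance forms. The beam energy is not such a form, since it has no maximum principle and displacements cannot be truncated. We use neither these results nor a scaling limit.

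This article proves independence of the beam coefficients for the in-plane linear Timoshenko model on the diluted square lattice, with finitely many beam types. The argument is based on \emph{bubbles}, which are subnetworks attached to the rest by exactly two beams. Under a pure moment, the compliance of a bubble is a single number, so two materials differ on it by a single ratio. We show that bubbles whose ratio is at most a suitable median carry almost all the energy, and so do bubbles whose ratio is at least this median. The two statements are compatible because bubbles of different sizes are nested. Together, they force the two stiffness tensors to be proportional.

Three ideas are borrowed from elsewhere. That a local structure of positive probability must appear along long paths is in the spirit of Kesten's pattern theorem \cite{K63}. We prove it by the enhancement method of Aizenman and Grimmett \cite{AG}, carried out at an arbitrary scale. Counting pivotal boxes to obtain growth from one scale to the next is used in a similar way in \cite{DMT}.

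\subsection*{Outline}
Section~\ref{sec:model} introduces the model and states the main theorem. Section~\ref{sec:cells} shows that long paths must pass through prescribed local structures. Section~\ref{sec:scales} constructs bubbles whose compliance is of the largest order possible at their scale. Section~\ref{sec:energy} localizes the energy in such bubbles, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:end} lists open questions.

\section{Diluted Timoshenko beam networks}\label{sec:model}

\subsection{Effective stiffness}
Each edge of $\mathbb Z^2$ is \emph{open} with probability $p$, independently, and $\omega$ denotes the graph of open edges. The percolation threshold is $p=1/2$. A \emph{material} is a pair of finitely supported probability distributions on $(0,\infty)^3$, one for horizontal and one for vertical edges. Each edge $e$ independently draws its \emph{type} $(a_e,b_e,c_e)$, consisting of its axial, shear, and bending stiffness. We fix two materials $\A$ and $\B$ and give each edge one type from each, independently of $\omega$. A \emph{configuration} consists of the states and types of the edges.

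Consider this model on the torus $(\mathbb Z/L\mathbb Z)^2$, lifted periodically to the plane. Let $\mathbf i$ be the unit tangent of an edge, $\partial$ the derivative along it, and ${}^\perp$ the counterclockwise rotation by a right angle. For a symmetric $2\times2$ strain $\Gamma$, set
\begin{equation}\label{eq:Y}
Y^\A(\Gamma)\coloneqq\min_{(\mathbf u,\vartheta)}\ \sum_{e\text{ open}}\int_e a_e(\mathbf i\cdot\partial\mathbf u)^2+b_e(\mathbf i^\perp\cdot\partial\mathbf u-\vartheta)^2+c_e(\partial\vartheta)^2 .
\end{equation}
The sum runs over one period. The displacement $\mathbf u$ and the rotation $\vartheta$ are of class $H^1$ on the open edges and continuous at the nodes, and $\mathbf u-\Gamma x$ and $\vartheta$ are periodic. This is the in-plane part of the energy in \cite{GHMRS}. The mean stiffness tensor $\mathbb C^\A$ and its Poisson ratio, both depending on $p$ and $L$, are defined by
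\[
\Gamma:\mathbb C^\A\Gamma\coloneqq L^{-2}\,\EE\,Y^\A(\Gamma),\qquad \nu^\A\coloneqq\mathbb C^\A_{1122}/\mathbb C^\A_{2222}.
\]

Let $\xi=\xi(p)$ be the correlation length. This is the least $n$ for which a $2n\times n$ rectangle has a long open crossing with probability at least $1-\epsilon_0$, where $\epsilon_0$ is a small absolute constant. It tends to $\xi(1/2)=\infty$ as $p\downarrow1/2$.

\begin{theorem}[Universality]\label{thm:main}
For any two materials $\A$ and $\B$ there is a number $\lambda>0$ with the following property. For every $\epsilon>0$ there are $p_0>1/2$ and $L_0$ such that, for all $p\in[1/2,p_0]$, $L\ge L_0$, and $\Gamma$,
\begin{equation}\label{eq:main}
\EE\,\big|Y^\B(\Gamma)-\lambda Y^\A(\Gamma)\big|\le\epsilon\,\EE\,Y^\A(\Gamma).
\end{equation}
If in addition $L\le\xi(p)$, then, with probability at least $1-L^{-1}$, the inequality $|Y^\B(\Gamma)-\lambda Y^\A(\Gamma)|\le\epsilon Y^\A(\Gamma)$ holds for all $\Gamma$ simultaneously.
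\end{theorem}

The estimate \eqref{eq:main} is uniform in $L$. It therefore covers both the critical network and the homogenization regime, where $L\to\infty$ first.

\begin{corollary}[Ratios of moduli]\label{cor:ratios}
Let $p\to1/2$ with $p\ge1/2$, and let $L\to\infty$, in any manner. For any materials $\A,\B$ and nonzero strains $\Gamma,\Gamma'$,
\[
\nu^\A-\nu^\B\to0,\qquad
\frac{\mathbb C^\A_{1111}}{\mathbb C^\A_{2222}}\to1,\qquad
\frac{\Gamma:\mathbb C^\A\Gamma}{\Gamma':\mathbb C^\A\Gamma'}\Big/\frac{\Gamma:\mathbb C^\B\Gamma}{\Gamma':\mathbb C^\B\Gamma'}\to1 .
\]
\end{corollary}

\begin{proof}
The last limit follows directly from \eqref{eq:main}. For the others, compare with the material whose only type is $(1,1,1)$. Its tensor satisfies $\mathbb C^0_{1111}=\mathbb C^0_{2222}\ge|\mathbb C^0_{1122}|$. By \eqref{eq:main} and polarization on diagonal strains, these three entries of $\mathbb C^\A-\lambda\mathbb C^0$ are $o(\mathbb C^0_{1111})$ for some $\lambda>0$. The same holds for $\B$.
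\end{proof}

\subsection{Loads and flows}
We work with stresses. A \emph{load} is an affine function $W\colon\mathbb R^2\to\mathbb R$. Its value $W(x)$ is the moment about $x$, and its force $\mathbf n$ is given by $\nabla W=\mathbf n^\perp$. The constant $1$ is a pure unit moment. We write $|W|_Q\coloneqq\max_Q|W|$.

A \emph{flow} $\sigma$ assigns a load $\sigma_e$ to each oriented open edge and changes sign with the orientation. Its divergence at a vertex is the sum of the outgoing loads. It \emph{carries $W$ from $z$ to $z'$} if its divergence is $W\delta_z-W\delta_{z'}$. A \emph{circulation} is a finitely supported, divergence-free flow in the plane; on the torus we use its periodization. With $\mathbf n_e$ the force of $\sigma_e$ and $x_e$ the midpoint of $e$, the complementary energy and a reference energy are
\begin{align*}
\|\sigma\|_\A^2&\coloneqq\sum_e\int_e\frac{(\mathbf i\cdot\mathbf n_e)^2}{a_e}+\frac{(\mathbf i^\perp\cdot\mathbf n_e)^2}{b_e}+\frac{\sigma_e^2}{c_e},\\
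\|\sigma\|^2&\coloneqq\sum_e|\nabla\sigma_e|^2+\sigma_e(x_e)^2 .
\end{align*}
The norms $\|\cdot\|_\A$, $\|\cdot\|_\B$, and $\|\cdot\|$ are equivalent edge by edge. Given $\sigma$, we write $\mu(S)$ for its $\A$-energy on the edges contained in $S$. We say that $\sigma$ is \emph{in equilibrium} in a box if it is divergence-free there and $\A$-orthogonal to all circulations in the box.

\begin{lemma}[Duality]\label{lem:dual}
The stress $\sigma$ of a minimizer in \eqref{eq:Y} is a flow with $\|\sigma\|_\A^2=Y^\A(\Gamma)$, and it is in equilibrium in every box. If $\sigma'-\sigma$ is a sum of circulations, then
\begin{equation}\label{eq:dual}
Y^\B(\Gamma)\ge2tY^\A(\Gamma)-t^2\|\sigma'\|_\B^2\qquad\text{for all }t>0 .
\end{equation}
This remains true if edges on which $\sigma'$ vanishes are removed on the left-hand side, and with $\A$ in place of $\B$.
\end{lemma}

\begin{proof}
The Euler--Lagrange equations say that the force $\mathbf n$ is constant on each edge, that the moment $m=c_e\partial\vartheta$ satisfies $\partial m=\mathbf n^\perp\cdot\mathbf i$, and that both balance at the nodes. Thus the stress is a divergence-free flow. The work of any flow on an admissible field is
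\[
\sum_e\int_e\mathbf n_e\cdot(\partial\mathbf u-\vartheta\,\mathbf i^\perp)+\sigma_e\,\partial\vartheta=\sum_e\int_e\partial(\mathbf n_e\cdot\mathbf u+\sigma_e\vartheta).
\]
It vanishes for circulations, which gives the orthogonality. By minimality, $\sigma$ does the work $Y^\A(\Gamma)$ on every admissible field, and hence so does $\sigma'$. Young's inequality gives \eqref{eq:dual}.
\end{proof}

\section{Local structures along open paths}\label{sec:cells}

From now on $p\in[1/2,2/3]$, and we work in the plane unless the torus is mentioned. Distances are taken in the maximum norm, $\Lambda_r(x)\coloneqq x+[-r,r]^2$, and $\Lambda_r\coloneqq\Lambda_r(0)$. A \emph{scale} is a number $2^j$ with $j\ge1$. We write $\omega|_S$ for the restriction of $\omega$ to $S$. A \emph{large cluster} of $\Lambda_r(x)$ is a component of $\omega|_{\Lambda_r(x)}$ of diameter at least $r/2$, and $Z(x,r)$ is their number. The constants $c,C>0$ may change from line to line and depend on the materials. They never depend on $p$, $L$, $\Gamma$, or the scale.

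\subsection{Percolation estimates}
We use the Harris and BK inequalities \cite{Gr} and the following facts \cite{K87,No,DMT}. The first two hold, for some $\alpha\in(0,1)$, at all lengths up to any fixed multiple of $\xi$.
\begin{enumerate}
\item[(P1)] A rectangle of bounded aspect ratio has an open crossing in a given direction with probability at least $c$, and likewise a dual crossing. Hence $\PP(\Lambda_u\leftrightarrow\partial\Lambda_v)\le C(u/v)^\alpha$, and each moment of $Z(x,r)$ is bounded.
\item[(P2)] The \emph{four-arm event}, that two distinct components of $\omega|_{\Lambda_v}$ join $\Lambda_u$ to $\partial\Lambda_v$, has probability at most $C(u/v)^{1+\alpha}$. This is Garban's bound \cite[App.~B]{SS}, combined with the stability of four-arm probabilities below $\xi$ \cite{K87}.
\item[(P3)] The probability that $\Lambda_{2n}\setminus\Lambda_n$ contains no open circuit around $\Lambda_n$ is at most $Ce^{-cn/\xi}$.
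\end{enumerate}

For an event $F$ in a product of finite probability spaces, let $I_i$ be the probability that resampling coordinate $i$ changes $1_F$. The Efron--Stein inequality gives $\operatorname{Var}1_F\le\sum_iI_i$. If a randomized algorithm determines $1_F$ and reads each coordinate with probability at most $\delta$, then the OSSS inequality \cite{OSSS} gives $\operatorname{Var}1_F\le\delta\sum_iI_i$.

\begin{lemma}[Monotone modification]\label{lem:modify}
Let $\mathcal D$ be a nonempty decreasing (increasing) event that depends on the states of finitely many edges. There is a random map that only closes (opens) some of these edges and \emph{enforces} $\mathcal D$, in the sense that it maps $\PP$ to $\PP(\cdot\mid\mathcal D)$. If enforcing $\mathcal D_1,\dots,\mathcal D_n$ in turn maps an event $\mathcal F$ into $\mathcal F'$, then $\PP(\mathcal F')\ge\PP(\mathcal F)\prod_i\PP(\mathcal D_i)$.
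\end{lemma}

\begin{proof}
By the Harris inequality, $\PP$ and $\PP(\cdot\mid\mathcal D)$ are stochastically ordered. Strassen's theorem provides a monotone coupling. The $i$th map increases a bound on the density with respect to $\PP$ by a factor of at most $1/\PP(\mathcal D_i)$.
\end{proof}

We call the ring $\partial\Lambda_t(x)$ \emph{$w$-separated} if two conditions hold. First, for some $v\in[100w,t/40]$, no vertex of the ring is the center of a four-arm event with radii $(11w,v)$ or $(3v,t/4)$. Second, no open path of diameter $t/4$ starts within distance $50w$ of a corner. By (P1), (P2), and a union bound over a grid on the ring, the probability of failure is at most
\[
C(t/w)(w/v)^{1+\alpha}+C(v/t)^\alpha .
\]
Choosing $v/t$ first, we see that it tends to zero with $w/t$.

\begin{lemma}[Ports]\label{lem:ports}
Let the ring be $w$-separated. Let $\phi$ be a $\{0,1\}$-valued function on the vertices that is constant across all open edges within distance $t/4$ of the ring. For $i=0,1$, let $z_i$ be a vertex of the ring with $\phi(z_i)=i$ and $z_i\leftrightarrow\partial\Lambda_{t/4}(z_i)$. Then $|z_0-z_1|>300w$. Moreover, $\phi$ can be changed on entire clusters near the ring so that $\phi=i$ on $\Lambda_{11w}(z_i)$.
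\end{lemma}

\begin{proof}
If $|z_0-z_1|\le3v$, the two vertices are connected in $\Lambda_{t/4}(z_0)$, which is impossible. A vertex of $\Lambda_{11w}(z_i)$ is either connected to $z_i$ in $\Lambda_v(z_i)$ or lies in a cluster contained in this box. Set $\phi=i$ on the latter clusters.
\end{proof}

\subsection{Cells}
An open edge $e\subset\Lambda_{s/2}(x)$ is a \emph{gate} of $\Lambda_s(x)$ if its endpoints lie in different components of $\omega|_{\Lambda_{2s}(x)}\setminus e$ and both components reach $\partial\Lambda_{2s}(x)$. For $C\le s\le\xi$, a gate exists with probability at least $c$. Indeed, by (P1), the lowest horizontal crossing of $\Lambda_{2s}$ lies in $\{|x_2|\le s/4\}$ with probability at least $c$. Given this crossing, a dual path from the top reaches it within $\{|x_1|\le s/4\}$ with probability at least $c$, and it ends at a gate.

A \emph{pattern} at scale $s$ is a rule that declares some open edges of $\Lambda_{s/2}$ \emph{admissible}, depending only on the configuration in $\Lambda_{s/2}$. It is applied around other centers by translation. Its \emph{probability} is the probability that some admissible edge is a gate of $\Lambda_s$.

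Let $R=Hs$, where $H\ge128$ is a power of two. The \emph{blocks} are the boxes $\Lambda_R(b)$ with $b\in(2R+1)\mathbb Z^2$. Put
\[
x_0=(-\tfrac{3R}4,0),\quad x_1=(-\tfrac R8,0),\quad x_2=(0,\tfrac R8),\quad x_3=(\tfrac R8,0),\quad x_4=(\tfrac{3R}4,0).
\]

\begin{definition}[Cell]
The block $\Lambda_R(b)$ is a \emph{cell} if it contains open edges $e_0,\dots,e_4$, and there is a function $\Phi$ from its vertices to $\{0,\dots,5\}$, such that:
\begin{enumerate}
\item $\Phi$ changes from $i$ to $i+1$ across $e_i$ and is constant across all other open edges of the block;
\item $\Phi\in\{0,5\}$ on $\partial\Lambda_R(b)$ and $\Phi\in\{1,\dots,4\}$ on $\Lambda_{R/2}(b)$;
\item $e_i$ is admissible around $b+x_i$ for $i=1,2,3$.
\end{enumerate}
We fix one such choice, depending only on the configuration in the block, and call $e_1$ the \emph{key}.
\end{definition}

Along a self-avoiding path in the block, $\Phi$ is monotone. Also, the flux out of each level set $\{\Phi=i\}$, $1\le i\le4$, vanishes for a divergence-free flow. Thus a cell has the following properties.
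\begin{enumerate}
\item[(C1)] A self-avoiding open path that meets $\Lambda_{R/2}(b)$ and has both ends outside the block uses all of $e_0,\dots,e_4$.
\item[(C2)] A flow that is divergence-free in the block has the same load on $e_0,\dots,e_4$, oriented by increasing $\Phi$.
\end{enumerate}

\begin{proposition}[Cells block all crossings]\label{prop:cells}
For all $\eta>0$ and $H$ there is $C$ with the following property. Consider a pattern at a scale $s\ge C$ with probability at least $\eta$, a vertex $x$, and a scale $r=MR\le\xi$ with $M\ge C$.
\begin{enumerate}
\item[(i)] With probability at least $1-CM^{-\alpha}$, every open path from $\Lambda_r(x)$ to $\partial\Lambda_{4r}(x)$ uses the key of a cell contained in $\Lambda_{4r-1}(x)\setminus\Lambda_r(x)$.
\item[(ii)] For some $r_1\in[1.1r,1.4r]$ and $r_2\in[3.5r,3.9r]$, the expected number of keys that are pivotal for $\Lambda_{r_1}(x)\leftrightarrow\partial\Lambda_{r_2}(x)$ is at least $M^\alpha/C-1$.
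\end{enumerate}
\end{proposition}

\begin{proof}
We omit $x$ from the notation. Assign each edge between two blocks to one of them. Let $\chi_b$ be independent Bernoulli variables with parameter $t\le1/2$, and remove the key of every cell with $\chi_b=1$. Let $F=F(r_1,r_2)$ be the event that $\Lambda_{r_1}\leftrightarrow\partial\Lambda_{r_2}$ in the remaining graph. Let $I_b$ be the probability that resampling the configuration of block $b$ changes $1_F$, and $J_b$ the probability that $\chi_b$ is pivotal.

Write $b'\sim b$ if block $b'$ meets $\Lambda_{11R}(b)$. Call $b$ \emph{interior} if it lies between $\partial\Lambda_{r_1}$ and $\partial\Lambda_{r_2}$, at distance at least $30R$ from both. The first two steps show that, for every $\epsilon>0$ and every interior $b$,
\begin{equation}\label{eq:AG}
I_b\le C_\epsilon\sum_{b'\sim b}J_{b'}+\epsilon\sum_{b'\sim b}I_{b'} .
\end{equation}

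\emph{Step 1: Reduction to a separated ring.} Define $F_b$ like $F$, but with $\chi_{b'}=0$ for all $b'\sim b$. Setting these variables to zero one at a time gives $\PP(F\triangle F_b)\le C\sum_{b'\sim b}J_{b'}$, because $t\le1/2$. So in \eqref{eq:AG} we may replace the $I_{b'}$ by the corresponding quantities $I'_{b'}$ for $F_b$.

Let $\Piv_m$ be the event that $F_b$ holds when all edges of $\Lambda_{mR}(b)$ are opened and fails when they are closed. It is independent of the configuration in that box. Let $Q=\Lambda_{4R}(b)$, and let $\mathcal S$ be the event that $\partial Q$ is $w$-separated. Here $w$ is a small fixed fraction of $s$. Then
\[
I_b'\le\PP(\Piv_2)\le\PP(\Piv_2\cap\,\mathcal S)+\PP(\mathcal S^c)\,\PP(\Piv_5).
\]
Condition on everything except the configurations of the blocks $b'\sim b$, and let $q$ be the conditional probability of $F_b$. Suppose that $F_b$ holds with $\Lambda_{5R}(b)$ opened and that there is an open circuit in $\Lambda_{10R}(b)\setminus\Lambda_{5R}(b)$ around this box. Then $F_b$ holds. The analogous statement holds for the failure of $F_b$ and a dual circuit. By the Harris inequality and (P1), the conditional probability of $\Piv_5$ is at most $C\min(q,1-q)$. The Efron--Stein inequality now gives $\PP(\Piv_5)\le C\sum_{b'\sim b}I'_{b'}$, with an absolute constant. Since $\PP(\mathcal S^c)$ is small with $w/s$, it remains to prove that $\PP(\Piv_2\cap\,\mathcal S)\le CJ_b$.

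\emph{Step 2: Surgery.} Let $w/s$ be so small that $\partial\Lambda_s$ is $w$-separated with probability at least $1-\eta/2$. Independently of $\Piv_2\cap\,\mathcal S$, and with probability at least $(\eta/2)^5$, each square $S_i=\Lambda_s(b+x_i)$ has an admissible gate $e_i$ and a $w$-separated boundary. Assume that all these events occur.

Call the five squares and the closed exterior of $Q$ the \emph{parts}. Each square contains an open path through its gate that joins two boundary vertices. The exterior contains open paths from $\Lambda_{r_1}$ and from $\partial\Lambda_{r_2}$, stopped when they first reach $Q$. Each part has a $\{0,1\}$-valued function $\phi$ that distinguishes the two endpoints. For a square, it is the indicator of one of the two components at the gate. For the exterior, it vanishes exactly on the vertices connected to $\Lambda_{r_1}$ without using edges of $\Lambda_{2R}(b)$.

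Apply Lemma~\ref{lem:ports}, and round each endpoint by at most $w/4$ to a \emph{port} in a fixed grid on its ring. Then $\phi$ equals $0$ on the $10w$-box around one port and $1$ on that around the other. There are boundedly many possibilities for the ports, so we may fix one.

Join the ports in series by polygonal \emph{wires} $0,\dots,5$ in $Q$, each of length at most $CR$. Wire $0$ joins the $0$-port of the exterior to the $0$-port of $S_0$. For $1\le i\le4$, wire $i$ joins the $1$-port of $S_{i-1}$ to the $0$-port of $S_i$. Wire $5$ joins the $1$-port of $S_4$ to the $1$-port of the exterior. Each wire leaves its ports perpendicularly for a length $20w$. Otherwise it keeps a distance $20w$ from the parts and from the other wires. Wires $0$ and $5$ avoid $\Lambda_{2R/3}(b)$, and the others stay in $\Lambda_{7R/8}(b)$.

Using Lemma~\ref{lem:modify}, enforce two events in turn.
\begin{itemize}
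\item The edges of $Q$ that lie in none of the squares contain no open path of diameter $w$.
\item The $w$-neighborhood of each wire contains a connected set of open edges which includes, for both of its ports $z$, a circuit around $z$ in $\Lambda_w(z)\setminus\Lambda_{w/2}(z)$.
\end{itemize}
Both have probability at least $c$, by (P1) and the Harris inequality. The paths in the parts survive and meet the circuits, so $F_b$ holds afterwards. The boxes $\Lambda_{s/2}(b+x_i)$ are unchanged, so the $e_i$ remain admissible.

An open path that avoids the $w$-neighborhoods of all wires and parts now has diameter less than $w$. Hence each edge of a cluster that meets these neighborhoods lies within $3w$ of one wire or one part. On such clusters, put
\[
\Phi=i\ \text{ near wire }i,\qquad\Phi=i+\phi\ \text{ near }S_i,\qquad\Phi=5\phi\ \text{ near the exterior},
\]
where ``near'' means within $3w$. These regions overlap only in the $10w$-boxes around the ports, where the definitions agree. Newly opened edges lie near wires. Thus $\Phi$ changes only across $e_0,\dots,e_4$. On each remaining cluster put $\Phi=0$ if it meets $\partial\Lambda_R(b)$, and $\Phi=1$ otherwise.

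This shows that block $b$ is a cell and that every crossing uses $e_1$. By (C1), every crossing uses the key. So $\chi_b$ is pivotal whenever the other $\chi_{b'}$, $b'\sim b$, vanish, which has probability at least $c$. This proves \eqref{eq:AG}.

\emph{Step 3: Sharp threshold.} Choose integers $r_1,r_2$ uniformly in the intervals of~(ii), and let $f(t)$ be the averaged probability of $F$. By Russo's formula, the average of $\sum_bJ_b$ is $-f'(t)$. For $b$ within $30R$ of $\partial\Lambda_{r_2}$, we have
\[
I_b\le2\,\PP\big(F(r_1,r_2-40R)\setminus F(r_1,r_2)\big).
\]
The average of the right-hand side over $r_2$ is at most $C/M$, by telescoping. The inner boundary is treated in the same way. There are at most $CM$ such blocks, and all other non-interior blocks have $I_b=0$. Summing \eqref{eq:AG} with a small $\epsilon$ bounds the average of $\sum_bI_b$ by $C(1-f'(t))$.

To determine $F$, choose $\varrho\in[r_1,r_2]$ uniformly and explore the clusters of $\partial\Lambda_\varrho$ in the annulus, block by block. By (P1), each block is read with probability at most $CM^{-\alpha}$. Moreover, $\PP(F)\le1-c$. The OSSS inequality therefore gives
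\[
f(t)\le CM^{-\alpha}\big(1-f'(t)\big).
\]
Since $f$ decreases, integration over $[0,1/2]$ gives $f(1/2)\le CM^{-\alpha}$, which implies~(i). At $t=0$ we have $f(0)\ge c$, which gives (ii).
\end{proof}

\section{Compliance across scales}\label{sec:scales}

\subsection{The cost of transmitting a load}
For a box $Q$, define the metric, possibly with infinite values,
\[
d_Q(z,z')\coloneqq\sup_{|W|_Q\le1}\ \inf\big\{\|\tau\|:\ \tau\text{ is a flow on }\omega|_Q\text{ carrying }W\text{ from }z\text{ to }z'\big\}.
\]
Let $d_Q^\circ\le d_Q$ be the metric obtained by using only $W=1$. Both decrease as $Q$ grows. We set
\[
\Delta(x,r)\coloneqq\min\sum_l\diam_{d}A_l,\qquad d=d_{\Lambda_{2r}(x)} .
\]
The minimum runs over families of vertex sets $A_l\subset\Lambda_{2r}(x)$ such that each large cluster of $\Lambda_r(x)$ is contained in one of them. This quantity is bounded by a deterministic function of $r$.

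\begin{lemma}[Subadditivity]\label{lem:sub}
Let $y_i\in\Lambda_r(x)$, and let $r_i\le r/2$ be scales such that the boxes $\Lambda_{r_i/2}(y_i)$ cover $\Lambda_r(x)$. Then every edge of a large cluster of $\Lambda_r(x)$ lies in a large cluster of some $\Lambda_{r_i}(y_i)$, and $\Delta(x,r)\le\sum_i\Delta(y_i,r_i)$.
\end{lemma}

\begin{proof}
The edge has an endpoint in some $\Lambda_{r_i/2}(y_i)$. Its component in $\Lambda_{r_i}(y_i)$ either reaches the boundary or contains the whole large cluster, and so it is large. Now take the union of the optimal families and merge sets that intersect. Merging does not increase the sum of the diameters, and each large cluster of $\Lambda_r(x)$ ends up in one set.
\end{proof}

Fix $\beta=\alpha/4$ and $k=\lceil3000/\beta\rceil$. With the maximum taken over scales, define
\[
\rho(r)\coloneqq\max_{s\le r}\ (r/s)^\beta\,\|\Delta(0,s)\|_{L^k}.
\]
The definition and Lemma~\ref{lem:sub} give
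\begin{equation}\label{eq:rho}
2^\beta\rho(r)\le\rho(2r)\le16\rho(r),\qquad\rho(2)\ge c .
\end{equation}
A scale $r$ is a \emph{record} if $\rho(r)=\|\Delta(0,r)\|_{L^k}$.

\subsection{Standard bubbles}
A \emph{bubble} is a finite vertex set $U$ such that $\omega|_U$ is connected and exactly two open edges, its \emph{terminals}, join $U$ to its complement. Its compliance $\cC_U(W)$ is the least value of $\|\tau\|^2$ over flows on $\omega|_U$ that carry $W$ between the inner endpoints of the terminals. The compliances $\cC_U^\A$ and $\cC_U^\B$ are defined with the other two norms. A flow in equilibrium around $U$ passes a single load $W$ through both terminals, and $\mu(U)=\cC^\A_U(W)$.

Given $K$, we call $U$ \emph{standard}, with center $x$ and scale $s$, if $U\subset\Lambda_{s/4}(x)$, $\diam U\ge s/50$, and
\begin{equation}\label{eq:standard}
\cC_U(1)\ge K^{-1}\rho(s)^2,\qquad\cC_U(W)\le K\rho(s)^2\,|W|^2_{\Lambda_{2s}(x)}\quad\text{for all }W .
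\end{equation}

\begin{proposition}[Existence of standard bubbles]\label{prop:standard}
There are $K,\eta>0$ such that, whenever $K\le2^j\le\xi$, some scale $s_j\in[2^j/K,2^j]$ has the following property. With probability at least $2\eta$, a gate of $\Lambda_{s_j}$ is a terminal of a standard bubble with center $0$ and scale $s_j$.
\end{proposition}

\begin{proof}
Steps 1--3 treat a sufficiently large record $s^*\le\xi$, and we write $\rho=\rho(s^*)$. Each scale chosen in these steps is a fixed fraction of $s^*$.

\emph{Step 1: A pure moment is expensive.} Cover $\Lambda_{s^*}$ as in Lemma~\ref{lem:sub} by $CM^2$ boxes of radius $s'=s^*/M$. Their variables $\Delta$ split into boundedly many independent families. For independent $X_i\ge0$, Rosenthal's inequality \cite{Ro} states that
\[
\Big\|\sum X_i\Big\|_{L^k}\le C_k\Big(\sum\EE X_i+\Big(\sum\EE X_i^k\Big)^{1/k}\Big).
\]
It gives $\rho\le CM^2\,\EE\Delta(0,s')+CM^{2/k-\beta}\rho$. Fixing $M$ large, we obtain $\EE\Delta(0,s')\ge c\rho$.

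Let $\Delta^\circ(x,r)$ be the largest $d^\circ_{\Lambda_{2r}(x)}$-diameter of a large cluster of $\Lambda_r(x)$, or zero if there is none. Cover $\Lambda_{s'}$ in the same way by boxes $\Lambda_\ell(y_i)$ with $\ell=s'/M'$. Two vertices of a large cluster of $\Lambda_{s'}$ are joined by a chain of distinct large clusters of these boxes. If $|W|_{\Lambda_{2s'}}\le1$, then $|W-W(y_i)|_{\Lambda_{2\ell}(y_i)}\le C/M'$. In each link of the chain, carry the constant $W(y_i)$ and this remainder separately. The boxes $\Lambda_{2\ell}(y_i)$ have bounded overlap. With the index $i$ indicating the argument $(y_i,\ell)$, we get
\[
\Delta(0,s')\le Z(0,s')\Big[\sum_iZ_i\Delta_i^\circ+\frac C{M'}\Big(\sum_iZ_i^2\Delta_i^2\Big)^{1/2}\Big].
\]
By H\"older's inequality, $c\rho\le CM'^2\|\Delta^\circ(0,\ell)\|_{L^2}+CM'^{-\beta}\rho$. Fix $M'$ large, and note that $\|\Delta^\circ(0,\ell)\|_{L^4}\le\rho$. The Paley--Zygmund inequality gives $c_1>0$ such that, with probability at least $c_1$, two vertices $z,z'$ of a large cluster of $\Lambda_\ell$ satisfy
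\begin{equation}\label{eq:far}
d^\circ_{\Lambda_{2\ell}}(z,z')\ge c_1\rho .
\end{equation}

\emph{Step 2: An expensive piece.} For a scale $s\ll\ell$, the expected maximum of $\Delta(y,32s)$ over $y\in s\mathbb Z^2\cap\Lambda_\ell$ is at most $C(s/\ell)^{\beta-2/k}\rho$. Fix $s/\ell$ so that this maximum exceeds $c_1\rho/4$ with probability at most $c_1/4$.

Next use the pattern in which all open edges are admissible, at a scale much smaller than $s$. Call the components of $\omega$ with all keys removed \emph{pieces}. Apply Proposition~\ref{prop:cells}(i) with $r=s/512$ around boundedly many centers. Outside an event of probability $c_1/4$, all pieces that meet $\Lambda_\ell$ then have diameter less than $s/50$. The number of blocks meeting $\Lambda_{2\ell}$ is bounded.

Assume these two bounds and \eqref{eq:far}, which together have probability at least $c_1/2$. After erasing loops, $z$ and $z'$ are joined by a self-avoiding open path $\pi$ that runs through distinct pieces $P_0,\dots,P_n$ meeting $\Lambda_\ell$. It enters $P_i$ through a key $g_i$ and uses no other keys, so $n\le C$. Let $\delta_i$ be the least norm of a flow in $P_i$ carrying the moment $1$ from the first to the last vertex of $\pi$ in $P_i$.

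Call $P_i$ \emph{far} if its distance from both $z$ and $z'$ exceeds $4s$. The other pieces lie in large clusters of two of the boxes $\Lambda_{32s}(y)$. We apply the triangle inequality, using each set of the optimal families of these two boxes at most once. This gives
\[
c_1\rho\le\sum_{P_i\text{ far}}\delta_i+n+\tfrac12c_1\rho .
\]
Since $\rho$ is large by \eqref{eq:rho}, some far piece has $\delta_i\ge c\rho$.

\emph{Step 3: Isolating the piece.} Choose $y\in(s/64)\mathbb Z^2$ within $s/64$ of $P_i$. Let $i'\ge i$ be minimal such that the part of $\pi$ in $P_i\cup\dots\cup P_{i'}$ has diameter at least $s/50$. These pieces lie in $\Lambda_{s/4}(y)$.

Consider the cells that meet $\Lambda_{2s}(y)$ and whose key is not on $\pi$. There are boundedly many possibilities for $y$ and for this set of blocks, so we may fix one. In each of these blocks, enforce that no open path joins $\Lambda_{R/4}(b)$ to $\partial\Lambda_{R/2}(b)$. By (C1), the path $\pi$ avoids $\Lambda_{R/2}(b)$ and therefore survives. The keys of these blocks are now disconnected from $\pi$. Hence any open path in $\Lambda_{2s}(y)$ that starts on $\pi$ stays in the chain $P_0,g_1,P_1,\dots,P_n$.

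It follows that $g_i$ and $g_{i'+1}$ are gates of $\Lambda_s(y)$. The component between them is a bubble $U\subset\Lambda_{s/4}(y)$ with $\diam U\ge s/50$. Closing edges cannot reduce a compliance, so $\cC_U(1)\ge\delta_i^2\ge c\rho^2$. By Lemma~\ref{lem:modify} and translation invariance, such a bubble exists around the origin with probability at least $c$.

By Markov's inequality, we may also require $\Delta(0,s)\le C\rho$. The inner endpoints of the terminals lie in a large cluster of $\Lambda_s$. Any flow in $\Lambda_{2s}$ between them vanishes on both gates and so restricts to $U$. This gives the upper bound in \eqref{eq:standard}. As $\rho(s)$ is comparable to $\rho$, the bubble is standard.

\emph{Step 4: Records have bounded gaps.} An open edge that is pivotal for $\Lambda_{r_1}\leftrightarrow\partial\Lambda_{r_2}$ carries the full load of any flow between the ends of a crossing. For $r_1,r_2$ as in Proposition~\ref{prop:cells}(ii), these ends lie in a large cluster of $\Lambda_{4r}$. Use the OSSS inequality with single edges as coordinates and the algorithm from that proposition. It shows that the expected number of open pivotal edges is at least $cr^\alpha$. Hence $\EE\Delta(0,4r)^2\ge cr^\alpha$ for $r\le\xi$. Since $\beta<\alpha/2$, there is a record above any fixed threshold and below a constant depending only on that threshold, provided that $\xi$ exceeds this constant.

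Now let $s^*$ be a large record, and let $s$ be as above. Apply Proposition~\ref{prop:cells}(ii) to the pattern whose admissible edges are the terminals of standard bubbles of scale $s$. A flow carrying the moment $1$ between the ends of a crossing passes through the bubble at each pivotal key. Discarding the at most two blocks that contain the ends, we obtain
\[
\EE\Delta(0,4r)^2\ge c\,\rho(s^*)^2\,(M^\alpha/C-3),\qquad r=MR .
\]
For a fixed large $M$, the right-hand side exceeds $(4r/s^*)^{2\beta}\rho(s^*)^2$. So there is another record in $(s^*,4r]$, provided that $r\le\xi$. Thus every scale in $[C,\xi]$ lies within a bounded factor above a large record, and Steps 1--3 apply to that record.
\end{proof}

\section{Localization of the energy}\label{sec:energy}

We fix $K$, $\eta$, and $s_j$ from Proposition~\ref{prop:standard}. Let $\gamma>0$ be small. A load $W$ is \emph{flat} for a standard bubble with center $x$ and scale $s$ if
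\[
|W-W(x)|_{\Lambda_{2s}(x)}\le\gamma\,|W(x)| .
\]
Since $(\cC_U^\A)^{1/2}$ is a seminorm, \eqref{eq:standard} gives, for flat $W$,
\begin{equation}\label{eq:flat}
\cC^\A_U(W)=(1+O(\gamma))\,W(x)^2\,\cC^\A_U(1)\ge c\,\rho(s)^2|W|^2_{\Lambda_{2s}(x)},
\end{equation}
and likewise for $\B$. The constant in $O(\gamma)$ is independent of $\gamma$. The constants $c,C$ in this section may depend on $\gamma$, but not on the parameters $\kappa$ and $N$ introduced next.

A \emph{$\kappa$-bubble} is a standard bubble with $\cC_U^\B(W)\le\kappa\,\cC_U^\A(W)$ for all flat $W$. The terminals of the $\kappa$-bubbles with center $0$ and scale $s_j$ form a pattern. We call the level $j$ \emph{$\kappa$-rich} if this pattern has probability at least $\eta$. An integer $N$ is \emph{$\kappa$-abundant} if $2^N\le\xi$ and at least $N/3$ levels $j\le N$ are $\kappa$-rich. In this section, $N$ is large and $\kappa$-abundant.

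\subsection{Regular vertices}
The points $x_1,x_2,x_3$ are not collinear, so every load satisfies $\max_{i=1,2,3}|W(b+x_i)|\ge cR\,|\nabla W|$, with an absolute constant. We can therefore fix $H=H(\gamma)$ so that every load is flat for at least one of the three bubbles of a cell.

Let $j_0$ and $C_1$ be large constants. For a rich level $j\le N-j_0-3$, put $r=2^{j+j_0}$. Call $r$ \emph{good} for a vertex $x$ if
\begin{enumerate}
\item[(G1)] the event of Proposition~\ref{prop:cells}(i) holds for the pattern of level $j$, with the grid of blocks translated to $x$;
\item[(G2)] $\Delta(x,4r)\le C_1\rho(r)$.
\end{enumerate}
Call $x$ \emph{regular} if it has at least $N/8$ good scales. This depends only on the configuration in $\Lambda_{2^N}(x)$.

\begin{lemma}[Irregular vertices are rare]\label{lem:regular}
For suitable $j_0$ and $C_1$, a vertex is irregular with probability at most $C2^{-20N}$.
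\end{lemma}

\begin{proof}
There are at least $N/4$ candidate levels. It suffices to bound the probability that one of the two conditions fails $N/16$ times.

Condition (G1) fails with a probability of at most $\epsilon$, which is as small as we like for large $j_0$. These events are independent for levels that differ by at least three. So $N/16$ failures have probability at most $2^N\epsilon^{N/48}\le2^{-20N}$.

For $i\ge4$, cover $\Lambda_{2^i}(x)\setminus\Lambda_{2^{i-1}}(x)$ as in Lemma~\ref{lem:sub}, using boundedly many boxes of radius $2^{i-3}$ centered in it. Write the sum of their variables $\Delta$ as $C\rho(2^i)X_i$, with $\EE X_i^k\le1$. The $X_i$ in each residue class modulo four are independent. By Lemma~\ref{lem:sub} and \eqref{eq:rho},
\[
\Delta(x,2^m)\le C\rho(2^m)\Big(1+\sum_{4\le i\le m}2^{-\beta(m-i)}X_i\Big).
\]
Thus (G2) holds at $4r=2^m$ unless $X_i>2^{\beta(m-i+1)/2}$ for some $i\le m$. Let $T_i$ be the number of $m\ge i$ for which this inequality holds. Then $2^{\beta T_i/2}\le\max(1,X_i)$, so $\EE\,2^{\beta kT_i/2}\le2$. If (G2) fails $N/16$ times, the $T_i$ with $i\le N$ in one residue class sum to at least $N/64$. This has probability at most $4\cdot2^N2^{-\beta kN/128}\le4\cdot2^{-20N}$.
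\end{proof}

\subsection{Bubbles carry almost all the energy}
The next statement is deterministic. It also applies on the torus if $2^N\le L/100$.

\begin{proposition}[Energy localization]\label{prop:energy}
Let $X$ be a finite set of regular vertices. Let $\sigma$ be a flow that is in equilibrium in $\Lambda_{2^N}(x)$ for each $x\in X$. Then these boxes contain disjoint $\kappa$-bubbles of scale at most $2^N$, each carrying a flat load under $\sigma$, with the following property. The edges that are incident to $X$ and contained in none of these bubbles have $\A$-energy at most $CN^{-1/2}\|\sigma\|_\A^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: Selection.} Let $r$ be good for $x\in X$. The annulus in (G1) contains at most $C$ cells. By (C2) and the choice of $H$, each of them contains a $\kappa$-bubble with a flat load, which we call a \emph{candidate}. By (G1) and (C1), every self-avoiding open path from $\Lambda_r(x)$ to $\partial\Lambda_{4r}(x)$ uses both terminals of one of these candidates.

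Order the candidates of all good pairs $(x,r)$ by decreasing diameter, and break ties by decreasing cardinality. Select a candidate if it is disjoint from those selected before. Every candidate $U$ then meets a selected bubble $U^+$ that has at least the same diameter and is not a proper subset of $U$. Since $U^+$ is connected, it contains the inner endpoint of a terminal of $U$.

Hence each good pair $(x,r)$ has a family $\mathcal F$ of at most $C$ selected bubbles, all of scale at least $cr$, such that every open path from $\Lambda_r(x)$ to $\partial\Lambda_{4r}(x)$ has an interior vertex in one of them. Call an open edge \emph{uncovered} if it is contained in no selected bubble.

\emph{Step 2: A local estimate.} Start from the uncovered edges of $\Lambda_r(x)$. Repeatedly add all open edges that share with a previous edge a vertex outside $\bigcup\mathcal F$. The resulting edge set $V$ does not reach $\partial\Lambda_{4r}(x)$. The divergence of $\sigma1_V$ comes only from terminals of bubbles in $\mathcal F$.

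A component of $\omega|_{\Lambda_{4r}(x)}$ that meets $\Lambda_r(x)$ and is not large stays away from the boundary. On it, $\sigma$ is a circulation and therefore vanishes. So the divergence of $\sigma1_V$ is supported on large clusters, and it sums to zero on each of them. Carry each contribution to a fixed vertex of its cluster. By (G2), this gives a flow $\tau$ in $\Lambda_{8r}(x)$, with the same divergence as $\sigma1_V$, such that
\[
\|\tau\|\le C\rho(r)\sum_U|W_U|_{\Lambda_{8r}(x)} .
\]
Here $U$ runs over the members of $\mathcal F$ with a terminal in $\Lambda_{4r}(x)$, and $W_U$ is the load of $U$. Let $x_U$ and $s_U\ge cr$ be the center and scale of $U$. As $W_U$ is affine, $|W_U|_{\Lambda_{8r}(x)}\le C|W_U|_{\Lambda_{2s_U}(x_U)}$. By \eqref{eq:rho} and \eqref{eq:flat},
\[
\|\tau\|^2\le C\sum_U(r/s_U)^{2\beta}\mu(U).
\]
The difference $\sigma1_V-\tau$ is a circulation, so it is orthogonal to $\sigma$. Therefore
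\begin{equation}\label{eq:local}
\mu(V)=\langle\sigma,\tau\rangle_\A\le C\,\mu(\Lambda_{8r}(x))^{1/2}\Big(\sum_U(r/s_U)^{2\beta}\mu(U)\Big)^{1/2}.
\end{equation}

\emph{Step 3: Summation.} For each $r$, choose a maximal $(r/2)$-separated set among the vertices of $X$ for which $r$ is good. Sum \eqref{eq:local} over these vertices and over $r$. Every uncovered edge incident to $X$ is counted at least $N/8$ times on the left. By bounded overlap, the terms $\mu(\Lambda_{8r}(x))$ sum to at most $CN\|\sigma\|_\A^2$.

A selected bubble has only two terminals, so it appears at most $C$ times for each $r$, and only for $r\le Cs_U$. The factors $(r/s_U)^{2\beta}$ form a geometric series, and the selected bubbles are disjoint. Hence the sums over $U$ add up to at most $C\|\sigma\|^2_\A$. By the Cauchy--Schwarz inequality, the right-hand sides of \eqref{eq:local} sum to at most $CN^{1/2}\|\sigma\|_\A^2$. Dividing by $N/8$ completes the proof.
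\end{proof}

\begin{lemma}[Propagation to larger scales]\label{lem:prop}
Every level $j\in[2N,8N]$ with $2^j\le\xi$ is $(\kappa+CN^{-1/2})$-rich.
\end{lemma}

\begin{proof}
Let $s=s_j$. By Proposition~\ref{prop:standard}, Lemma~\ref{lem:regular}, and Markov's inequality, three events hold together with probability at least $\eta$: a gate of $\Lambda_s$ is a terminal of a standard bubble $U$ with center $0$ and scale $s$; all vertices of $\Lambda_s$ are regular; and $\Delta(0,s)\le C\rho(s)$. We show that $U$ is then a $(\kappa+CN^{-1/2})$-bubble.

Let $W\ne0$ be flat for $U$. Choose vertices of $\partial\Lambda_s$ on the two sides of the gate that are joined in $\Lambda_s$. Let $\sigma$ be the flow of least $\A$-energy in $\Lambda_{2s}$ that carries $W$ between them. It passes $\pm W$ through $U$, so \eqref{eq:flat} gives
\[
\|\sigma\|_\A^2\le C\rho(s)^2|W|^2_{\Lambda_{2s}}\le C\,\cC_U^\A(W)=C\mu(U).
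\]
Apply Proposition~\ref{prop:energy} with $X=U$. In each selected bubble contained in $U$, replace $\sigma$ by the flow of least $\B$-energy with the same load. These bubbles then have total $\B$-energy at most $\kappa\mu(U)$. The uncovered edges of $U$ contribute at most $CN^{-1/2}\mu(U)$.

A selected bubble that meets both $U$ and its complement contains a terminal of $U$, so there are at most two of them. That terminal is a cut edge of $\omega|_{\Lambda_{2s}}$ with load $\pm W\ne0$. Conservation on one side of it shows that the selected bubble also has load $\pm W$. By \eqref{eq:standard} and \eqref{eq:rho}, its energy is at most $C\rho(2^N)^2|W|^2_{\Lambda_{2s}}\le C2^{-2\beta N}\mu(U)$. Altogether, $\cC^\B_U(W)\le(\kappa+CN^{-1/2})\,\cC^\A_U(W)$.
\end{proof}

\section{Proof of the universality theorem}\label{sec:proof}

If $L$ is much larger than $\xi$, irregular vertices do occur. We first bound their energy. A crude polynomial estimate is enough.

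\begin{lemma}[Energy on rare events]\label{lem:rare}
Let $\sigma$ be the stress from Lemma~\ref{lem:dual}, and let $n_0$ be the largest scale not exceeding $\min(\xi,L/100)$. If an event $\mathcal E$ depends only on the configuration in $\Lambda_{n_0}$, then
\[
\EE\big[\mu(\Lambda_{n_0})1_{\mathcal E}\big]\le Cn_0^{10}\,\PP(\mathcal E)\,\bar y,\qquad\bar y\coloneqq L^{-2}\,\EE Y^\A(\Gamma).
\]
\end{lemma}

\begin{proof}
Write $Y=Y^\A(\Gamma)$. Let $G_n$ be the oscillation of $Y$ over all changes of the configuration in $\Lambda_n$. It increases with $n$ and is independent of the configuration in $\Lambda_n$. Closing this box lowers $Y$ by at least $\mu(\Lambda_n)$, so $\mu(\Lambda_n)\le G_n$. It suffices to show that $\EE G_{n_0}\le Cn_0^{10}\bar y$.

We use the following consequence of integrating first $\partial\vartheta$ and then $\partial\mathbf u$. Along a path of length at most $Cn^2$ and energy $m$, a field differs from a rigid motion by at most $Cn^3m^{1/2}$.

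Let $n\le L/8$, and suppose that $\Lambda_{2n}\setminus\Lambda_n$ contains an open circuit around $\Lambda_n$. Put $m=\mu(\Lambda_{2n})$. At the nodes inside the circuit, replace the minimizer by the rigid motion that approximates it on the circuit. Interpolate linearly on the edges inside. This shows that no change in $\Lambda_n$ raises $Y$ by more than $Cn^8m$.

For the opposite bound, restrict $\sigma$ to the edges inside the circuit, and carry the resulting divergence along the circuit. This gives a circulation $\tau$ that equals $\sigma$ in $\Lambda_n$. Its loads satisfy $|\tau_e|_{\Lambda_{2n}}\le Cn^2m^{1/2}$, so $\|\tau\|_\A^2\le Cn^6m$. Apply \eqref{eq:dual} to $\sigma-\tau$, with $t=1$ and the material $\A$. Since $\|\sigma-\tau\|_\A^2=Y+\|\tau\|_\A^2$, closing $\Lambda_n$ lowers $Y$ by at most $\|\tau\|_\A^2$.

Thus $G_n\le Cn^8\mu(\Lambda_{2n})$ if the circuit exists, and $G_n\le G_{2n}$ in any case. By translation invariance, (P3), and independence,
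\begin{equation}\label{eq:G}
\EE G_n\le Cn^{10}\bar y+\min(1,Ce^{-cn/\xi})\,\EE G_{2n}.
\end{equation}

To end the recursion, note that $G_n\le CL^2|\Gamma|^2$. We glue crossings at $p=1/2$ and use monotonicity in $p$. With probability at least $c$, some vertex $x$ is then joined to $x+L\mathbf e_1$ and to $x+L\mathbf e_2$ by open paths of length at most $CL^2$ in the lifted network. On this event, $L|\Gamma\mathbf e_i-\vartheta(x)\mathbf e_i^\perp|\le CL^3Y^{1/2}$ for $i=1,2$. Taking symmetric parts gives $|\Gamma|^2\le CL^4Y$. Hence $|\Gamma|^2\le CL^6\bar y$ and $G_n\le CL^8\bar y$.

Iterate \eqref{eq:G} from $n_0$ until $n>L/8$. If $n_0$ is comparable to $L$, there are boundedly many steps. Otherwise $n_0$ is comparable to $\xi$, and the exponential factor makes the resulting series converge. In both cases $\EE G_{n_0}\le Cn_0^{10}\bar y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
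Fix a small $\gamma>0$. All constants in the notation $O(\gamma)$ below are independent of $\gamma$. Choose $N_0$ large depending on $\gamma$, and let $p$ be so close to $1/2$ that $\xi\ge2^{4N_0}$.

\emph{Step 1: The median ratio.} For each $j\le N_0$ with $2^j\ge K$, condition on the event in Proposition~\ref{prop:standard} and choose one of its bubbles $U$ by a fixed rule. Let $m_j$ be a median of $\cC_U^\B(1)/\cC_U^\A(1)$, and let $m$ be a median of the numbers $m_j$. Then $m$ is bounded above and below in terms of the materials alone. It depends on $\gamma$ and $p$, but not on $L$.

By \eqref{eq:flat}, every level with $m_j\le m$ is $\kappa_0$-rich, where $\kappa_0=(1+O(\gamma))m$. So $N_0$ is $\kappa_0$-abundant. Apply Lemma~\ref{lem:prop} successively to $N_0,4N_0,16N_0,\dots$. Each application makes the next of these integers abundant, as long as the scales stay below $\xi$. The increments of $\kappa$ sum to at most $CN_0^{-1/2}\le\gamma$. Thus all levels $j\ge2N_0$ with $2^j\le\xi$ are $\kappa$-rich, where
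\[
\kappa=(1+O(\gamma))\,m .
\]
In particular, every $N\ge4N_0$ with $2^N\le\xi$ is $\kappa$-abundant. The levels with $m_j\ge m$ give the same conclusion with $\A$ and $\B$ interchanged and $m$ replaced by $1/m$.

\emph{Step 2: Comparison on the torus.} Let $2^N=n_0$ be as in Lemma~\ref{lem:rare}. By the choice of $p_0$ and $L_0$, we may assume that $N$ is as large as needed. Apply Proposition~\ref{prop:energy} to the stress $\sigma$ for the material $\A$, with $X$ the set of all regular vertices. In each selected bubble, replace $\sigma$ by the flow of least $\B$-energy with the same load. This adds circulations, and the new flow satisfies
\[
\|\sigma'\|_\B^2\le(\kappa+CN^{-1/2})\,Y^\A+C\mathcal R^\A .
\]
Here $\mathcal R^\A$ is the energy of $\sigma$ on the edges incident to irregular vertices. Inequality \eqref{eq:dual} with $t=1/\kappa$ gives
\[
Y^\B\ge(1-O(\gamma))\,m^{-1}Y^\A-C\mathcal R^\A .
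\]
Interchange the materials, and use that $Y^\A$ and $Y^\B$ are comparable. For all $\Gamma$, we obtain
\begin{equation}\label{eq:final}
|Y^\B-m^{-1}Y^\A|\le O(\gamma)\,Y^\A+C(\mathcal R^\A+\mathcal R^\B).
\end{equation}
By Lemmas~\ref{lem:regular} and~\ref{lem:rare}, $\EE(\mathcal R^\A+\mathcal R^\B)\le C2^{-10N}\EE Y^\A$. If $L\le\xi$, then with probability at least $1-CL^{-18}$ there is no irregular vertex for either order of the materials. The last term in \eqref{eq:final} then vanishes for all $\Gamma$. This proves both assertions with error $O(\gamma)$ and with $m^{-1}$ in place of $\lambda$.

\emph{Step 3: The factor $\lambda$.} Let $q(p,L)=\EE Y^\B(\mathrm{Id})/\EE Y^\A(\mathrm{Id})$. By Step 2,
\[
q(p,L)=m(\gamma,p)^{-1}+O(\gamma)\qquad\text{for all }p\in[1/2,p_0]\text{ and }L\ge L_0 .
\]
Since $\gamma$ is arbitrary, $q(1/2,L)$ is a Cauchy sequence in $L$. Let $\lambda>0$ be its limit. Then $q(1/2,L_0)=\lambda+O(\gamma)$. The function $q(\cdot,L_0)$ is continuous. After decreasing $p_0$, we therefore have $m(\gamma,p)^{-1}=\lambda+O(\gamma)$ for all $p\in[1/2,p_0]$. Taking $\gamma$ to be a small multiple of $\epsilon$ completes the proof.
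\end{proof}

\section{Conclusions and future work}\label{sec:end}

For in-plane deformations of the diluted square lattice with finitely many beam types, the beam coefficients affect the stiffness near the threshold only through a scalar factor. Ratios of moduli can therefore be computed there with any convenient material. Conversely, measuring these ratios yields asymptotically no information about the beams.

Several questions remain open. We have not proved that the Poisson ratio converges, or that it is the same for different lattices. Both would seem to require a scaling limit. The proof gives neither a rate of convergence nor a formula for $\lambda$. For out-of-plane bending, a pure moment has two components, so a bubble is no longer described by one ratio. Finally, the argument relies on planar percolation estimates and does not cover three-dimensional fiber networks.

\end{document}
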